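# A Short Proof of the Large-Sample Theory of Spline Sieve Estimation in the Cox Model with Interval-Censored Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We give a short proof of the convergence rate and semiparametric efficiency stated by Zhang, Hua & Huang (2010) for the monotone B-spline estimator in the Cox model with interval-censored data. We use their conditions and two premises on which their proof also relies: the sieve is uniformly bounded and, for efficiency, the least favourable direction is Lipschitz. Both premises can be removed when the examination times have a density bounded away from zero and the two end knot intervals are not too short. Without some such restriction the estimator need not exist. The proof rests on two pointwise inequalities for the concave log-likelihood. It needs no entropy calculation, no separate consistency argument and no score equation, and it allows the monotonicity constraints to be active.

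*Key words:* concavity, convergence rate, efficient estimation, monotonicity constraints, sieve maximum likelihood

## 1. Introduction

An event time is interval-censored when the data reveal only its position relative to some examination times. The Cox model then has no partial likelihood, so the baseline hazard must be estimated together with the regression parameter. Huang (1996) developed the likelihood theory for one examination. Huang & Wellner (1997) discussed two examinations, and Zeng *et al.* (2016) treated a general number.

Zhang *et al.* (2010) modelled the log baseline cumulative hazard by a monotone spline. Their analysis proceeds through bracketing numbers, consistency, a general rate theorem, several Donsker classes and a general theorem on score equations. It also sets the score in a spline direction equal to zero, which requires justification when a monotonicity constraint is active. Lu *et al.* (2019) used entropy methods for a penalized version. Wu & Halabi (2026), in studying the likelihood ratio, noted that standard arguments do not transfer directly to monotone splines.

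In this article, we derive both theorems of Zhang *et al.* (2010) from concavity. One pointwise inequality gives the rate. A second, applied to the derivative of the likelihood from the estimator towards two fixed points of the sieve, gives the efficient expansion. As in the original proof, the sieve is taken to be bounded and, for efficiency, the least favourable direction to be Lipschitz. We show separately that both premises are unnecessary if the examination density is bounded away from zero and the end knot intervals are not too short.

Several ingredients are borrowed. Concavity of such likelihoods is due to Burridge (1981) and Pratt (1981), and Ekvall & Bottai (2022) proved a strict version and used it in parametric models. J. Z. Huang (2001) based rates for spline estimators on concavity. Our use of contraction and rescaling follows Bartlett *et al.* (2005) and van de Geer (2008). Moving the estimator towards the truth plus or minus a least favourable direction is a device of Wong & Severini (1991) and Shen (1997). What we add is the one-sided inequality (A3), which holds right up to the singularity of the likelihood and reduces all the stochastic work to linear and quadratic forms.

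Sections 2 and 3 describe the model and the estimator, section 4 states the results, and section 5 concludes. Appendix A proves the two main theorems, and appendix B deals with the premises.

## 2. Model and likelihood

Given $Z\in R^d$, the event time $T$ has cumulative hazard $\exp\{\theta_0'Z+\phi_0(t)\}$ and is independent of the examination times $U<V$. The law of $(U,V,Z)$ does not involve $\tau_0=(\theta_0,\phi_0)$. We observe $n$ independent copies of $X=(\delta_1,\delta_2,\delta_3,U,V,Z)$, where $\delta_1,\delta_2,\delta_3$ indicate $T\le U$, $U<T\le V$ and $T>V$.

Put $G(x)=1-\exp(-e^x)$. For $x\le y$ and $\tau=(\theta,\phi)$, define

$$\ell(x,y)=\delta_1\log G(x)+\delta_2\log\{G(y)-G(x)\}+\delta_3\log\{1-G(y)\},$$

$$W_\tau=\big(\theta'Z+\phi(U),\ \theta'Z+\phi(V)\big)'.$$

The log-likelihood is $l_n(\tau)=n\mathbb P_n\ell(W_\tau)$, where $\mathbb P_n$ is the empirical measure. Note that $\ell\le0$ and that $W_\tau$ is linear in $\tau$.

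## 3. Spline-based sieve estimation

Take non-random knots $a=d_0<\dots<d_{K+1}=b$, with $K=O(n^\nu)$ and largest gap $O(n^{-\nu})$. Let $\mathcal S_n$ be the space of splines of order $m$ with these knots, and let $B_1,\dots,B_q$ be its B-spline basis. The set $\mathcal M_n$ consists of the splines $\sum\beta_kB_k$ with $\beta_1\le\dots\le\beta_q$, all of which are non-decreasing. For an arbitrary constant $M>\|\phi_0\|_\infty$, let $\hat\tau_n=(\hat\theta_n,\hat\phi_n)$ maximize $l_n$ over the compact set

$$\mathcal T_n=\Theta\times\{\phi\in\mathcal M_n:\|\phi\|_\infty\le M\}.$$

Zhang *et al.* (2010) do not display a bound, but their finite bracketing numbers presuppose one. It cannot simply be deleted. Suppose that $P(U<d_1)\asymp1/n$, as their conditions permit. With probability bounded away from zero, exactly one examination time falls in $[a,d_1)$, and it belongs to a subject with $\delta_2=1$. Lowering $\beta_1$ then strictly raises any finite value of $l_n$, so $\Theta\times\mathcal M_n$ contains no maximizer.

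## 4. Asymptotic properties

Let $\mu$ be the sum of the laws of $U$ and $V$, with density $f$, and put

$$d^2(\tau,\tau_0)=|\theta-\theta_0|^2+\int(\phi-\phi_0)^2\,d\mu,\qquad r_n=n^{-\min\{p\nu,(1-\nu)/2\}}.$$

The conditions are those of Zhang *et al.* (2010), with $\theta_0$ understood, as usual, to be an interior point.

- (C1) $Z$ is bounded, $|Z|\le z_0$, and $E(ZZ')$ is non-singular.
- (C2) $\Theta$ is compact and has $\theta_0$ in its interior.
- (C3) $(U,V)$ takes values in $D=\{(u,v):a\le u,\ u+\eta\le v\le b\}$, where $\eta>0$, and $\phi_0$ is finite on $[a,b]$.
- (C4) On $[a,b]$, $\phi_0^{(p)}$ is bounded for some $p\ge1$, and $\phi_0'$ is continuous and positive.
- (C5) The conditional density $g(u,v\mid z)$ of $(U,V)$ has partial derivatives in $(u,v)$ that are bounded on $D$, uniformly in $z$.
- (C6) For some $\kappa>0$, $\mathrm{var}(Z\mid U)-\kappa E(ZZ'\mid U)$ is almost surely non-negative definite, and likewise for $V$.

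We take $m\ge\max(p,2)$; the original proof takes $m\ge p+2$.

**Theorem 1**

*Under* (C1)–(C4) *and* (C6), *with $0<\nu<1$, the maximizer over $\mathcal T_n$ satisfies $d(\hat\tau_n,\tau_0)=O_p(r_n)$.*

Write $W_0=W_{\tau_0}$ and $S=\dot\ell(W_0)$, where dots denote derivatives in $(x,y)$. The score in a direction $h\in R^d\times L_2(\mu)$ is $S'W_h$. Let $e_j$ be the $j$th unit vector. The $j$th component $\xi_{0j}$ of the least favourable direction $\xi_0$ minimizes $E\{S'W_{(e_j,-\xi)}\}^2$ over $\xi\in L_2(\mu)$. With $\zeta_j=(e_j,-\xi_{0j})$, the efficient score $l^*$ has components $S'W_{\zeta_j}$, and the information is $I(\theta_0)=E(l^*l^{*\prime})$ (Bickel *et al.*, 1993).

**Theorem 2**

*Assume* (C1)–(C6), *let $1/(2p+2)<\nu<1/2$, and suppose that $\xi_0$ is Lipschitz. Then $I(\theta_0)$ is non-singular, and the maximizer over $\mathcal T_n$ satisfies*

$$\hat\theta_n-\theta_0=I^{-1}(\theta_0)\,\mathbb P_nl^*+O_p(r_n^2+r_nn^{-\nu}).$$

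*Consequently, $n^{1/2}(\hat\theta_n-\theta_0)\to N\{0,I^{-1}(\theta_0)\}$ in distribution.*

This range of $\nu$ contains the original range $1/(2p+2)<\nu<1/(2p)$. The original proof uses the fact that $\xi_0$ has a bounded derivative without deriving it. Appendix B shows that this does not follow from (C1)–(C6) alone. The next result says when the two premises can be dropped.

**Theorem 3**

*Assume* (C1)–(C6), *and let $1/(2p+2)<\nu<1/2$.*

(a) *If $\inf_{[a,b]}f>0$, then $\xi_0$ is Lipschitz.*

(b) *If, in addition, $d_1-a$ and $b-d_K$ are of exact order $n^{-\nu}$, then, with probability tending to one, $l_n$ has the same maximizers over $R^d\times\mathcal M_n$ as over $\mathcal T_n$. Hence theorems 1 and 2 hold for the estimator with no bound imposed.*

(c) *If $1/(2p+1)\le\nu<1/4$, the normal limit in theorem 2 holds for the maximizer over $\mathcal T_n$ with no further assumption on $\xi_0$ or $f$.*

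A lower bound on the density is also assumed by Lu *et al.* (2019). Part (c) includes the rate-optimal choice $\nu=1/(2p+1)$ whenever $p\ge2$.

## 5. Concluding remarks

An exact score equation is more than efficiency requires. Because $\phi_0'$ is positive, the sieve contains fixed points on both sides of the truth in an approximately least favourable direction. The two resulting inequalities determine $\hat\theta_n$ to first order, whichever constraints are active.

One case permitted by the printed statement of Zhang *et al.* (2010) remains unsettled: asymptotic normality when $\xi_0$ is not Lipschitz and $\nu$ lies outside the range in theorem 3(c). This can arise only if $f$ vanishes somewhere on $[a,b]$, and the original argument does not cover it either.

## Appendices

### Appendix A: Proofs

The positive constants $c$ and $C$ do not depend on $n$ and may change between occurrences. We write $P$ for expectation over $X$ and put $H=-\ddot\ell(W_0)$.

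By (C1), (C3) and (C4), $W_0$ lies in a fixed compact subset of $\{x<y\}$. Fix $\rho>0$ such that the closed $\rho$-neighbourhood of this set also lies in $\{x<y\}$. On that neighbourhood, $\ell$ and its first three derivatives are bounded.

**Lemma 1**

*The function $\ell$ is concave. Let $w$ range over a fixed bounded subset of $\{x\le y\}$, with $\ell(w)>-\infty$, and put $\Delta=w-W_0$. Then, for $|\Gamma|\le\rho$,*

$$\ell(w)\le\ell(W_0)+S'\Delta-c\,\delta_2|\Delta|^2,\tag{A1}$$

$$\ell(W_0+\Gamma)\ge\ell(W_0)+S'\Gamma-C|\Gamma|^2,\tag{A2}$$

$$\dot\ell(w)'(\Gamma-\Delta)\ge S'(\Gamma-\Delta)-\Delta'H\Gamma-C|\Delta|^2.\tag{A3}$$

*Proof.* Suppose that $\delta_2=1$, and let $\alpha_1,\alpha_2$ be $G'(x),G'(y)$ divided by $G(y)-G(x)$. The function $\sigma(t)=G''(t)/G'(t)=1-e^t$ is strictly decreasing. Its $G'$-weighted mean over $(x,y)$ is $\bar\sigma=\alpha_2-\alpha_1$, so $\sigma(y)<\bar\sigma<\sigma(x)$. Differentiation gives

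$$-\Delta'\ddot\ell\,\Delta=\alpha_1\{\sigma(x)-\bar\sigma\}\Delta_1^2+\alpha_2\{\bar\sigma-\sigma(y)\}\Delta_2^2+\alpha_1\alpha_2(\Delta_1-\Delta_2)^2,\tag{A4}$$

and all three coefficients are positive. The other two cases are limits in which an endpoint tends to infinity, so they are concave too. Thus $-\ddot\ell$ is at least $c\delta_2$ times the identity on compact subsets of $\{x<y\}$.

The first half of the segment from $W_0$ to $w$ stays in a fixed such subset. Taylor's formula with integral remainder therefore gives (A1).

Taylor's formula also gives (A2), and it gives (A3) when $|\Delta|\le\rho$. When $|\Delta|>\rho$, concavity and $\ell\le0$ bound the left side of (A3) below by

$$\ell(W_0+\Gamma)-\ell(w)\ge-C.$$

The first two terms on the right are at most $C(1+|\Delta|)$. Enlarging the constant in front of $|\Delta|^2$ completes the proof. ∎

Given $(U,V,Z)$, the three cell probabilities sum to one. Differentiating this identity shows that $S$ has conditional mean zero and that $SS'$ and $H$ have the same conditional mean. Define

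$$\langle h,\tilde h\rangle=P(W_h'HW_{\tilde h})=P\{(S'W_h)(S'W_{\tilde h})\},\qquad\|h\|^2=\langle h,h\rangle.$$

For $h=(\theta,\phi)$, conditions (C6) and (C1) give $P|W_h|^2\ge E\,\mathrm{var}(\theta'Z\mid U)\ge c|\theta|^2$. The triangle inequality then gives $\int\phi^2d\mu\le CP|W_h|^2$. Since $P(\delta_2=1\mid U,V,Z)\ge c$, we conclude that

$$\|h\|^2\asymp P\delta_2|W_h|^2\asymp P|W_h|^2\asymp|\theta|^2+\int\phi^2d\mu.\tag{A5}$$

In particular, $\zeta_j$ exists and is unique, being the residual of $(e_j,0)$ after projection on the closed subspace $\{0\}\times L_2(\mu)$. Its orthogonality to that subspace yields

$$\langle h,\zeta_j\rangle=\{I(\theta_0)\theta\}_j,\qquad\theta'I(\theta_0)\theta=\Big\|\sum_j\theta_j\zeta_j\Big\|^2\ge c|\theta|^2.\tag{A6}$$

Let $\mathcal V_n$ be the linear span of $\tau_0$ and $R^d\times\mathcal S_n$. Its dimension is $O(n^\nu)$, which is $O(nr_n^2)$.

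**Lemma 2**

(i) *If the vectors $A=A_n(X)\in R^2$ are uniformly bounded, then*

$$E\sup_{h\in\mathcal V_n,\ \|h\|\le1}|(\mathbb P_n-P)A'W_h|\le Cr_n.$$

(ii) *Fix $R,\epsilon>0$ and $\omega\in\{1,\delta_2\}$. Uniformly over $h=(\theta,\phi)\in\mathcal V_n$ with $|\theta|+\|\phi\|_\infty\le R$,*

$$\big|(\mathbb P_n-P)\,\omega|W_h|^2\big|\le\epsilon\|h\|^2+O_p(r_n^2).$$

*Proof.* (i) Take an orthonormal basis $(h_k)$ of $\mathcal V_n$ modulo null elements. The squared supremum is $\sum_k\{(\mathbb P_n-P)A'W_{h_k}\}^2$. By (A5), its mean is at most $C\dim(\mathcal V_n)/n$.

(ii) Let $\varepsilon_i$ be independent random signs. We use the symmetrization and contraction inequalities (Ledoux & Talagrand, 1991, lemma 6.3 and theorem 4.12):

$$E\sup_F|(\mathbb P_n-P)F|\le2E\sup_F|\mathbb P_n\varepsilon F|,\qquad E\sup_x\Big|\sum_i\varepsilon_i\psi_i(x_i)\Big|\le2L\,E\sup_x\Big|\sum_i\varepsilon_ix_i\Big|.$$

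In the second, $x$ ranges over a bounded subset of $R^n$, and the $\psi_i$ are $L$-Lipschitz and vanish at zero.

Let $Y(t)$ be the supremum of the left side of (ii) over the admissible $h$ with $\|h\|\le t$. Apply the two inequalities to each of the two bounded coordinates of $W_h$. Then apply (i), with $A$ equal to a random sign times a unit vector. The result is $EY(t)\le Ctr_n$.

For $t=Nr_n$, it follows that $Y(t)\le\epsilon t^2$ with probability at least $1-C/(\epsilon N)$. On this event, replacing $h$ by $th/\|h\|$ when $\|h\|>t$ bounds the left side of (ii) by $\epsilon\max(t^2,\|h\|^2)$. Since $N$ is arbitrary, (ii) follows. ∎

Let $t_1<\dots<t_q$ be the Greville points, that is, $t_k$ is the average of the $m-1$ inner knots of $B_k$. Put $Q\psi=\sum\psi(t_k)B_k$. We use three textbook facts, valid for arbitrary knots with constants depending only on the order (de Boor, 2001, chapters X–XII).

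- A function $\psi$ is within $C\bar d^{\,p}\|\psi^{(p)}\|_\infty$ of a spline in the supremum norm, where $\bar d$ is the largest gap and $p\le m$.
- The derivative of $\sum\beta_kB_k$ has B-spline coefficients $(\beta_k-\beta_{k-1})/(t_k-t_{k-1})$.
- A B-spline coefficient is at most $C$ times the supremum of the absolute value of the spline on the support of that B-spline.

**Lemma 3**

*For large $n$ there is $\phi_n\in\mathcal M_n$ with $\|\phi_n-\phi_0\|_\infty\le Cn^{-p\nu}$ and the following property. If $\psi$ is $L$-Lipschitz, then $\|Q\psi-\psi\|_\infty\le CLn^{-\nu}$, and $\phi_n\pm\gamma Q\psi\in\mathcal M_n$ for $0\le\gamma\le c/L$.*

*Proof.* The bound on $Q\psi-\psi$ holds because the $B_k$ are non-negative, sum to one and have supports of length $O(n^{-\nu})$. For the rest, it suffices to find an approximant whose coefficients satisfy $\beta_k-\beta_{k-1}\ge c(t_k-t_{k-1})$. When $p=1$, take $\phi_n=Q\phi_0$.

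When $p\ge2$, discard knots so that all gaps lie between $\bar d$ and $3\bar d$. The first fact, applied to this coarser partition, supplies $\phi_n\in\mathcal S_n$ with error $O(\bar d^{\,p})$. On each coarse interval, $\phi_n$ is within $O(\bar d^{\,2})$ of a tangent line of $\phi_0$. Markov's inequality for polynomials then gives $\|\phi_n'-\phi_0'\|_\infty=O(\bar d)$. Applying the other two facts to $\phi_n'-\phi_0'(t_k)$, with the original knots, gives

$$(\beta_k-\beta_{k-1})/(t_k-t_{k-1})=\phi_0'(t_k)+O(\bar d)\ge c.\qquad∎$$

Put $\tau_n=(\theta_0,\phi_n)$ and $h_n=\tau_n-\tau_0$. Then $\tau_n\in\mathcal T_n$ for large $n$, and $|W_{h_n}|\le Cr_n$.

*Proof of theorem 1.* Let $\tau\in\mathcal T_n$ satisfy $l_n(\tau)\ge l_n(\tau_n)$, and put $h=\tau-\tau_0$. By (A1) and (A2),

$$c\,\mathbb P_n\delta_2|W_h|^2\le\mathbb P_nS'W_{h-h_n}+Cr_n^2.$$

Bound the left side below by lemma 2(ii) and (A5), with $\epsilon$ small. Bound the right side above by lemma 2(i), recalling that $S$ has conditional mean zero. This gives

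$$c\|h\|^2\le O_p(r_n)\|h\|+O_p(r_n^2).$$

Hence $\|h\|=O_p(r_n)$, uniformly over all such $\tau$. The estimator is one of them, so (A5) completes the proof. ∎

*Proof of theorem 2.* Fix $j$ and write

$$\hat h=\hat\tau_n-\tau_0,\qquad\zeta_{jn}=(e_j,-Q\xi_{0j}),\qquad h_\pm=h_n\pm\gamma\zeta_{jn}.$$

By lemma 3, a small fixed $\gamma>0$ ensures that $\tau_0+h_\pm\in\mathcal T_n$ and $|W_{h_\pm}|\le\rho$ for all large $n$. With probability tending to one, $\hat\theta_n$ and $\theta_0\pm\gamma e_j$ lie in a ball contained in $\Theta$. The segments from $\hat\tau_n$ to $\tau_0+h_\pm$ then lie in $\mathcal T_n$.

The log-likelihood is finite, hence differentiable, at $\hat\tau_n$, and its derivative along either segment is non-positive. By (A3),

$$
\begin{aligned}
0&\ge\mathbb P_n\dot\ell(W_{\hat\tau_n})'W_{h_\pm-\hat h}\\
&\ge\pm\gamma\,\mathbb P_nS'W_{\zeta_{jn}}+\mathbb P_nS'W_{h_n-\hat h}-\mathbb P_nW_{\hat h}'HW_{h_\pm}-C\,\mathbb P_n|W_{\hat h}|^2.
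\end{aligned}
$$

The second and fourth terms are $O_p(r_n^2)$ by theorem 1 and lemma 2. For the third, lemma 2(i) with $A=HW_{h_\pm}$ gives

$$\mathbb P_nW_{\hat h}'HW_{h_\pm}=\langle\hat h,h_\pm\rangle+O_p(r_n^2)=\pm\gamma\langle\hat h,\zeta_{jn}\rangle+O_p(r_n^2).$$

Using both signs, we obtain

$$\mathbb P_nS'W_{\zeta_{jn}}-\langle\hat h,\zeta_{jn}\rangle=O_p(r_n^2/\gamma).$$

Now replace $\zeta_{jn}$ by $\zeta_j$. The first term changes by a centred variable with standard deviation $n^{-1/2}\|\zeta_{jn}-\zeta_j\|$. The second changes by at most $\|\hat h\|\,\|\zeta_{jn}-\zeta_j\|$. By (A6),

$$\{\mathbb P_nl^*-I(\theta_0)(\hat\theta_n-\theta_0)\}_j=O_p\big(r_n^2/\gamma+r_n\|\zeta_{jn}-\zeta_j\|\big).\tag{A7}$$

Lemma 3 gives $\|\zeta_{jn}-\zeta_j\|=O(n^{-\nu})$, which proves the expansion. Each of the exponents $2p\nu$, $1-\nu$, $(p+1)\nu$ and $(1+\nu)/2$ exceeds $1/2$, so the remainder is $o_p(n^{-1/2})$. The central limit theorem completes the proof. ∎

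### Appendix B: The two premises

Fix $j$ and write $\xi=\xi_{0j}$, so that $W_{\zeta_j}=(Z_j-\xi(U),Z_j-\xi(V))'$. By (A4) and its analogues for $\delta_1=1$ and $\delta_3=1$, truncating $\xi$ at $\pm z_0$ cannot increase $\|\zeta_j\|$. Uniqueness therefore gives $|\xi|\le z_0$.

Let $J(U,V,Z)=E(H\mid U,V,Z)$. For $i,l\in\{1,2\}$, define

$$k_{il}(u,v)=E\{J_{il}(u,v,Z)g(u,v\mid Z)\},\qquad k_i(u,v)=E\{Z_j(J_{i1}+J_{i2})(u,v,Z)g(u,v\mid Z)\}$$

on $D$, and set both to zero elsewhere. The orthogonality of $\zeta_j$ to $\{0\}\times L_2(\mu)$ says that, for almost every $t$,

$$\lambda(t)\xi(t)=\int\big[k_1(t,s)+k_2(s,t)-\{k_{12}(t,s)+k_{12}(s,t)\}\xi(s)\big]\,ds,\tag{B1}$$

where $\lambda(t)=\int\{k_{11}(t,s)+k_{22}(s,t)\}\,ds\asymp f(t)$.

The kernels are bounded and Lipschitz on $D$ by (C4) and (C5), and the sections of $D$ have Lipschitz endpoints. Since $\xi$ is bounded, $\lambda$ is Lipschitz, and so is $\lambda\xi$ for a suitable version of $\xi$. For $\epsilon>0$, put $\lambda_\epsilon=\max(\lambda,\epsilon)$ and $\psi_\epsilon=\lambda\xi/\lambda_\epsilon$. Then $|\psi_\epsilon|\le z_0$, while $\lambda_\epsilon$ and $\lambda_\epsilon\psi_\epsilon$ are Lipschitz uniformly in $\epsilon$. Hence

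$$|\psi_\epsilon(s)-\psi_\epsilon(t)|\le C|s-t|/\lambda_\epsilon(t).\tag{B2}$$

*Proof of theorem 3.* (a) Take $\epsilon=\inf\lambda>0$ in (B2), so that $\psi_\epsilon=\xi$.

(b) The set $\mathcal L_n=\{\tau\in R^d\times\mathcal M_n:l_n(\tau)\ge l_n(\tau_n)\}$ is convex by lemma 1. The proof of theorem 1 gives $d(\tau,\tau_0)=O_p(r_n)$ uniformly on $\mathcal L_n\cap\mathcal T_n$.

On $[a,d_1]$, the function $\phi-\phi_n$ is a polynomial of degree less than $m$. Equivalence of norms on such polynomials gives, uniformly on $\mathcal L_n\cap\mathcal T_n$,

$$|\phi(a)-\phi_n(a)|^2\le\frac{C}{d_1-a}\int_a^{d_1}(\phi-\phi_n)^2\,dt=O_p(n^\nu r_n^2)=o_p(1).$$

The same holds at $b$, and $\phi$ is monotone. So, with probability tending to one, every point of $\mathcal L_n\cap\mathcal T_n$ has $\|\phi\|_\infty<M$ and $\theta$ interior to $\Theta$. This non-empty set is then both open and closed in the connected set $\mathcal L_n$. Hence $\mathcal L_n\subset\mathcal T_n$, which proves (b).

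(c) Take $\epsilon=n^{-\nu}$, and repeat the derivation of (A7) with $\zeta_{jn}=(e_j,-Q\psi_\epsilon)$ and $\gamma=c\epsilon$. These choices are admissible by (B2) and lemma 3. The $O_p(r_n^2)$ terms in that derivation are unaffected, since they use only $|W_{h_\pm}|\le\rho$.

By (B2), $|Q\psi_\epsilon-\xi|\le C\epsilon/\lambda_\epsilon$. Dominated convergence gives

$$\|\zeta_{jn}-\zeta_j\|^2\le C\epsilon\int_a^b\frac{\lambda\epsilon}{\lambda_\epsilon^2}\,dt=o(\epsilon).$$

In the stated range, $r_n^2=n^{\nu-1}$. The right side of (A7) is therefore $O_p(n^{2\nu-1})+o_p(n^{-1/2})=o_p(n^{-1/2})$. ∎

Finally, we show that (C1)–(C6) do not force $\xi_0$ to be Lipschitz. Let $\theta_0=0$, and let $Z=\pm1$ with equal probabilities. Let $V$ be independent of $(U,Z)$, with a smooth density supported at least $\eta$ to the right of the support of $U$. Given $Z=z$, let $U$ have density

$$f_U(t)\{1+z\,\mathrm{sign}(t-t_0)/2\},$$

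where $f_U$ is a smooth density, symmetric about $t_0$, with an isolated double zero there. The conditions hold for any $\phi_0$ satisfying (C4). Near $t_0$, equation (B1) becomes $\xi(t)=c_1(t)E(Z\mid U=t)+c_2(t)$, with $c_1$ and $c_2$ continuous and $c_1>0$ by (A4). Since $E(Z\mid U=t)=\mathrm{sign}(t-t_0)/2$, the function $\xi_0$ jumps at $t_0$.
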